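# Stress Laws Can Be Learned Where Their Probabilities Cannot: Sharp Limits for Weibull-Type Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stress law is the distribution of a vector of risk factors given a rare event. We determine which stress laws of a Weibull-type density can be learned in total variation from $n$ observations when the event lies beyond the sample. The criterion depends on the distance between two independent stress scenarios, and needs no regularity of the boundary of the event. One explicit sampler, with a truncated Gamma radius, succeeds whenever the criterion holds. No method succeeds otherwise. For curved density contours and convex events of probability $n^{-\kappa}$, $\kappa>1$, the minimax error is of order $\min\{1,(\log n)^{1/2-\rho}\}$, where $\rho$ is the second-order index of the tail. The stress law is therefore learnable exactly when $\rho>1/2$, whereas the probability of the event is learnable in relative error exactly when $\rho>1$. We also find both minimax rates, and both extrapolation horizons, from just outside the sample to arbitrary depth.

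## 1. INTRODUCTION

A stress test asks how a system behaves given that a severe loss has occurred. Its answer is the conditional law of the risk factors given a stress event $S$. The events of most interest have never been observed, so this law has to be extrapolated from milder data.

Gupta and Deo (2026a) propose a sampler for this purpose, SS-GEN, which attaches an explicit radial law to a learned angular law. For regularly varying tails their approximation has vanishing relative error, and this property passes to conditional laws. For Weibull-type tails they show that the ratio of the true and generated *log*-densities tends to one when the tail ingredients are known, and they leave the statistical analysis open. On an event of probability $n^{-\kappa}$, such a guarantee permits errors by a factor $n^{o(1)}$. The generated and true stress laws could then be almost mutually singular.

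This raises the question studied here: *which stress laws of a Weibull-type distribution can be learned from $n$ observations, and how far beyond the sample?* Our contributions are as follows.

**i) A criterion for learnability:** We attach to each event a functional of the spread of its stress law. It bounds the error of a single data-driven sampler, simultaneously for all events beyond the data (Theorem 3.1). With a different constant, it bounds the error of every method from below, at each density and each remote event (Theorem 4.1). Together these give a necessary and sufficient condition (Corollary 4.1).

**ii) Sharp rates and horizons:** Let $p$ be the probability of the event, and suppose the limiting density contours are positively curved. Theorem 4.2 gives minimax rates over convex events, which include portfolio exceedances. It shows that

$$
\begin{aligned}
\text{the probability is learnable}&\iff \log\tfrac1{np}=o\big((\log n)^{\max\{(1+\rho)/2,\ \rho\}}\big),\\
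\text{the stress law is learnable}&\iff \log\tfrac1{np}=o\big((\log n)^{\max\{(1+2\rho)/2,\ 2\rho\}}\big).
\end{aligned}
$$

Thus conditioning has the same effect as doubling the second-order index. Joint stress events with $d$ binding constraints are easier still, and can be learned at every depth.

**iii) The source of the difficulty:** At polynomial depths, the rate that matters for convex events is the rate at which the *shape* of the density contours stabilizes. The Weibull exponent may be unknown, and the radial profile needs no second-order condition (Theorem 5.1). Conversely, when $\rho<1/2$, every method fails on some fixed smooth log-concave density, even if it is told the limiting tail exactly (Proposition 5.1).

**Literature review and positioning:** Related work has three strands. The first concerns stress generation. Gupta and Deo (2026b) prove total variation rates for SS-GEN under regular variation. For light tails, Deo (2026) uses the transformations of Deo and Murthy (2025) to generate scenarios that concentrate on the correct large-deviations configurations. That criterion does not resolve the fluctuations about those configurations.

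The second strand is geometric extreme value theory. De Valk (2016) estimates polynomially small probabilities consistently on the logarithmic scale. Wadsworth and Campbell (2024) fit a truncated Gamma radius above a direction-dependent threshold, and our sampler is a nonparametric version of their construction. The width of a portfolio stress law, which explains the exponent $1/2$, is familiar from the Gauss-exponential limits of Balkema and Embrechts (2007); compare Heffernan and Tawn (2004). Section 5 uses homothetic densities, as studied by Balkema and Nolde (2010).

The third strand concerns the limits of extrapolation. Lower bounds obtained by altering a distribution far in its tail appear in Hall and Welsh (1984) and Beirlant et al. (2006). Measuring difficulty by a hardest two-point problem follows Donoho and Liu (1991) and Cai and Low (2015). Daskalakis et al. (2021) extrapolate densities on bounded domains under conditions of analytic type, which we do not impose. To our knowledge, neither the criterion nor the stress-law rates above were previously known. Table 1 lists the closest guarantees.

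*Table 1. Guarantees for events beyond the sample.*

| Paper | Tails | Target | Guarantee |
|---|---|---|---|
| This paper | Weibull-type | Stress law | Total variation, with matching lower bounds |
| Gupta and Deo (2026a), §4 | Weibull-type | Density, probability | Ratio of logarithms, known ingredients |
| Gupta and Deo (2026b) | Regularly varying | Stress law | Total variation rates |
| Deo (2026) | Weibull-type | Stress law | Large-deviations concentration |
| de Valk (2016) | Tail large deviations | Probability | Ratio of logarithms |

**Outline:** Section 2 gives the model. Section 3 constructs the sampler, and Section 4 shows that it is optimal. Section 5 examines the assumptions. All proofs are in Appendix A.

## 2. Problem Description and Assumptions

We observe independent copies $\xi_1,\dots,\xi_n$ of a random vector with density $f$ on $\mathbb R^d$, $d\ge2$. Write $V=-\log f$ on $\{\|z\|\ge1\}$. Inside the unit ball $f$ is arbitrary, and we set $V=0$ there. Fix $\gamma,\rho>0$ and $B\ge1$.

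**Assumption 1 (Weibull-type data with second-order index $\rho$).** On $\{\|z\|\ge1\}$ we have $V=\Lambda^\star+h$, where both terms are $C^2$ and $\Lambda^\star$ is positively homogeneous of degree $\gamma$. On the unit sphere, $\Lambda^\star\ge1/B$, $|h|\le B$, and $\|\nabla^j\Lambda^\star\|\le B$ for $j=0,1,2$. Moreover,

$$
\|\nabla^jh(z)\|\le B\|z\|^{\gamma(1-\rho)-j},\qquad j=1,2,\quad\|z\|\ge1. \tag{1}
$$

Denote this class by $\mathcal W(B)$. It is a differentiable, quantitative form of Assumption 2 of Gupta and Deo (2026a), with full support. A polynomial prefactor in front of $e^{-\Lambda^\star}$ gives $\rho=1$. An uncentred Gaussian has $\rho=1/2$. Some results also use the following condition, which defines the subclass $\mathcal C(B)$.

**Assumption 2 (Curved contours).** $\nabla^2\big[(\Lambda^\star)^{2/\gamma}\big]\succeq I/B$ away from the origin.

For a Borel set $S$ with $p=P_f(S)>0$, the stress law is $Q_S=P_f(\,\cdot\mid S)$. We write $Q_S^g$ when the density is $g$. Put

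$$
N=\log n,\qquad M=\log\frac1p,\qquad D=M-N=\log\frac1{np},\qquad \eta=N^{-\rho}\,\frac DM. \tag{2}
$$

We call $D$ the *depth* of $S$. The set is *beyond the data* if $D\ge(\log N)^2$ and $V\ge N$ on $S$. It is *remote* if, in addition, $V\ge N+D/2$ on $S$. Remoteness is used only for lower bounds. It excludes sets that are improbable because they are thin, rather than far away.

Let $x(z)=\|z\|^{\gamma-1}z$. On this scale $V$ grows linearly. Let $X,X'$ be the images under $x(\cdot)$ of two independent draws from $Q_S$. The *spread functional* is

$$
\Omega_S(a)=\min\Big\{1,\ \mathbb E\exp\big(a\,\eta\min\{\|X-X'\|,D\}\big)-1\Big\},\qquad a>0. \tag{3}
$$

A *learner* maps the sample and the set $S$ to an estimate. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Unless stated otherwise, constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $(d,\gamma,\rho,B)$ and on the kernel chosen below. Until Section 5, $\gamma$ is known.

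## 3. Simulation of Stress Laws Beyond the Data

A common radial threshold can leave some directions without data. If it is exceeded with probability $n^{-q}$, then with high probability there is no exceedance near a direction $\phi$ with $q\Lambda^\star(\phi)>\min_{\|\phi'\|=1}\Lambda^\star(\phi')$. We instead splice along an estimated density contour, just inside the edge of the sample.

> **Algorithm 1: Gamma extrapolation from a density contour**
>
> **Input:** The sample, $\gamma$, and a $C^2$ probability density $K$ supported in the unit ball.
>
> **I) Training Step**
>
> 1. Set $N_0=N-(\log N)^2$ and $b=\exp(-(\log N)^{3/2})$. Let $\tilde f(z)=(nb^d)^{-1}\sum_iK((z-\xi_i)/b)$ and $\tilde V=-\log\tilde f$.
> 2. For each unit vector $\phi$, set
> $$t(\phi)=\inf\{r\ge2:\tilde V(r\phi)\ge N_0\},\qquad \hat\Lambda(\phi)=N_0-\tilde V\big((t(\phi)^\gamma-1)^{1/\gamma}\phi\big).$$
> 3. For $r\ge t(\phi)$, set $\hat f(r\phi)=\exp\big(-N_0-\hat\Lambda(\phi)(r^\gamma-t(\phi)^\gamma)\big)$.
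>
> **II) Generation Step:** Given $S$, set $\hat p_S=\int_S\hat f$, and sample from the law $\hat Q_S$ with density $\hat f\,\mathbf 1_S/\hat p_S$. If any step is undefined, return an arbitrary output.

Given the angle $\phi$, the $\gamma$-th power of the radius has a $\Gamma(d/\gamma,\hat\Lambda(\phi))$ law restricted to the event. This is the radial family of SS-GEN. The training step uses neither $\rho$, $B$ nor $S$.

**Proposition 3.1.** *Let $f\in\mathcal W(B)$ and $n\ge n_0$. With probability at least $1-1/n$, the error $\psi=\log(\hat f/f)$, viewed as a function of $x$, satisfies*

$$
\|\nabla_x\psi\|\le C\,m(s),\qquad|\psi|\le C(1+s)\,m(s),\qquad m(s):=N^{-\rho}\min\Big\{1,\frac{1+s}N\Big\}, \tag{4}
$$

*at every point $z=r\phi$ with $s:=r^\gamma-t(\phi)^\gamma\ge0$.*

At depth $D$, the error in the log-density thus has size $\eta D$ and slope $\eta$. The size controls the probability. Conditioning cancels any constant error, so the stress law is affected only by the variation of $\psi$ between typical scenarios.

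**Theorem 3.1.** *Let $f\in\mathcal W(B)$ and $n\ge n_0$. With probability at least $1-1/n$, simultaneously for all Borel sets $S$ beyond the data,*

$$
\mathrm{TV}(\hat Q_S,Q_S)\le\Omega_S(C)+e^{-D/4},\qquad\Big|\log\frac{\hat p_S}{p}\Big|\le C\eta D.
$$

## 4. Limits of Learning Stress Laws

Both bounds have converses, at each density and each remote event.

**Theorem 4.1.** *There is $c>0$ with the following property. Let $B'>B$, put $a=c(B'-B)$, and let $n\ge n_0(B')$. For every $f\in\mathcal W(B)$ and every remote Borel set $S$, there are $g_1,g_2\in\mathcal W(B')$ with $\mathrm{TV}(f^{\otimes n},g_i^{\otimes n})\le1/N$ and*

$$
\mathrm{TV}(Q_S^{g_1},Q_S)\ge\tfrac1{32}\,\Omega_S(a)-e^{-D/4},\qquad\log\frac{P_{g_2}(S)}p\ge a\,\eta D.
$$

*Under each $g_i$, the set $S$ has depth in $[D/2,2D]$, and $g_i\le1/n$ on $S$. If $f\in\mathcal C(B)$, then $g_i\in\mathcal C(B')$.*

The constant in (3) sits in an exponent, so for a general event the two theorems need not match up to a constant factor. They nevertheless give an exact criterion.

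Call a sequence $(g_n)$ *indistinguishable from $f$* if it lies in some fixed $\mathcal W(B')$ and $\mathrm{TV}(f^{\otimes n},g_n^{\otimes n})\to0$. Say that events $(S_n)$ are *learnable at $f$* if one learner has expected total variation error tending to zero along every such sequence. Requiring this of all such sequences rules out a learner that simply guesses $f$.

**Corollary 4.1.** *Let $f\in\mathcal W(B)$, and let $S_n$ be remote for sample size $n$. Then $(S_n)$ is learnable at $f$ if and only if $\Omega_{S_n}(a)\to0$ for every $a>0$. In that case Algorithm 1 learns it.*

We next evaluate the functional for the main types of stress event.

**Proposition 4.1.** *Let $f\in\mathcal C(B)$, fix $a>0$, and let $n$ be large. Constants may also depend on $a$. Every closed convex set beyond the data satisfies*

$$
\Omega_S(a)\le C\eta\min\{\sqrt M,D\}.
$$

*Each of the following events, if its depth is at least $(\log N)^2$, is remote and satisfies $\Omega_S(a)\asymp\min\{1,\eta\sigma,\eta D\}$.*

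1. *Portfolio stress: $S=\{w^\top z\ge u\}$. Here $\sigma=\sqrt M$.*
2. *Joint stress: $S=uz_0+\mathcal K$ with $u>0$ and $z_0\neq0$, where $\mathcal K$ is a closed convex cone with nonempty interior and $\nabla\Lambda^\star(z_0)^\top\zeta>0$ for all $\zeta\in\mathcal K\setminus\{0\}$. Here $\sigma=1$, and constants also depend on $\Lambda^\star$, $z_0$ and $\mathcal K$.*
3. *Competing mechanisms: $S=\{|w^\top z|\ge u\}$, with $f$ even. Here $\sigma=M$.*

Case 2 covers simultaneous exceedances of $d$ linearly independent portfolios, when all $d$ constraints have positive multipliers in the limiting minimization of $\Lambda^\star$. In case 3 the learner must compare the probabilities of two distant regions, and conditioning gives no advantage.

**Application to extrapolation horizons:** Given $D\ge2(\log N)^2$, put $M=N+D$ and define $\eta$ by (2). Consider all pairs $(f,S)$ such that $f\in\mathcal C(B)$ and $S$ is closed, convex and beyond the data, with depth in $[D/2,2D]$. Taking infima over learners, define

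$$
\mathcal R_n^{\rm law}(D)=\inf_{\hat Q}\sup_{(f,S)}\mathbb E_f\,\mathrm{TV}(\hat Q,Q_S),\qquad
\mathcal R_n^{\rm prob}(D)=\inf_{\hat p}\sup_{(f,S)}\mathbb E_f\min\Big\{1,\Big|\log\frac{\hat p}{P_f(S)}\Big|\Big\}.
$$

**Theorem 4.2.** *Let $B$ be large enough that $\mathcal C(B/2)$ is nonempty. Uniformly in $n\ge n_0$ and $D\ge2(\log N)^2$,*

$$
\mathcal R_n^{\rm law}(D)\asymp\min\{1,\ \eta\sqrt M,\ \eta D\},\qquad\mathcal R_n^{\rm prob}(D)\asymp\min\{1,\ \eta D\}.
$$

*Algorithm 1 attains both rates, and the lower bounds hold already for half-spaces. In particular,*

$$
\mathcal R_n^{\rm law}(D_n)\to0\iff D_n=o\big(N^{\max\{1/2+\rho,\,2\rho\}}\big),\qquad
\mathcal R_n^{\rm prob}(D_n)\to0\iff D_n=o\big(N^{\max\{(1+\rho)/2,\,\rho\}}\big).
$$

To interpret these results, take $p=n^{-\kappa}$ with $\kappa>1$, so that $D\asymp M\asymp\log n$. Table 2 gives the resulting errors.

*Table 2. Optimal errors at probability $n^{-\kappa}$, each capped at one.*

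| Target | Error | Learnable if and only if |
|---|---|---|
| Law under joint stress | $(\log n)^{-\rho}$ | always |
| Law under portfolio stress | $(\log n)^{1/2-\rho}$ | $\rho>1/2$ |
| Law under competing mechanisms | $(\log n)^{1-\rho}$ | $\rho>1$ |
| Probability of any remote event | $(\log n)^{1-\rho}$ | $\rho>1$ |

In the common case $\rho=1$, probabilities can be learned only down to $n^{-1-o(1)}$. Portfolio stress laws can be learned down to $\exp(-o(\log^2n))$.

## 5. The Role of the Assumptions

Assumption 1 prescribes a rate for both the radial decay and the shape of the contours. To separate the two, keep the contour $t(\cdot)$ from Algorithm 1 and dilate it. With $z_\circ=t(e_1)e_1$, set

$$
\hat\gamma=z_\circ^\top\nabla\tilde V(z_\circ)/N_0,\qquad\check V(r\phi)=N_0\,\big(r/t(\phi)\big)^{\hat\gamma}.
$$

Let $\check Q_S$ have density proportional to $e^{-\check V}\mathbf 1_S$. This sampler uses no model parameter.

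**Theorem 5.1.** *Suppose $V=H\circ V_0$ on $\{\|z\|\ge1\}$, where $V_0=\Lambda^\star+h$ obeys the bounds of Assumptions 1 and 2. Suppose $H\in C^2(\mathbb R)$ satisfies $|H(0)|\le B$, $|H''|\le B$, $1/B\le H'\le B$, and $H'(v)\to1$ as $v\to\infty$. Then*

$$
\omega_n:=\frac1N+\sup_{V(z)\ge N/2}\Big|\frac{z^\top\nabla V(z)}{V(z)}-\gamma\Big|\to0.
$$

*For large $n$, with probability at least $1-1/n$, all closed convex sets beyond the data satisfy*

$$
\mathrm{TV}(\check Q_S,Q_S)\le C\big(\eta\sqrt M+\omega_n\log(eM/N)\big).
$$

If $H$ is the identity, then $\omega_n\le CN^{-\min\{\rho,1/2\}}$. The full stress-law horizon of Theorem 4.2 is therefore reached without knowing $\gamma$. For general $H$, the sampler is consistent at every polynomial depth when $\rho>1/2$, however slowly $H'$ converges.

On the other side of the threshold, failure does not require rough densities, an unknown $\Lambda^\star$, or alternatives that change with $n$.

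**Proposition 5.1.** *Fix $\rho\in(0,1/2)$ and $\kappa>1$, and let $S_n=\{z_1\ge\sqrt{2\kappa\log n}\}$. For every learner $\hat Q$ there is a $C^\infty$, strongly log-concave density satisfying Assumption 1, with $\Lambda^\star(z)=\|z\|^2/2$ and some $B$, such that*

$$
\limsup_{n\to\infty}\ \mathbb E\,\mathrm{TV}(\hat Q,Q_{S_n})=1.
$$

*For the law of the second coordinate alone, the expected Kolmogorov–Smirnov error has upper limit at least $1/2$.*

The last quantity is the diagnostic used in Experiment 2 of Gupta and Deo (2026a): the law of one portfolio given stress in another.

## 6. Conclusion

For Weibull-type data, the difficulty of learning a stress law is governed by the uncertainty in the slope of the log-density, multiplied by the spread of the scenarios. A Gamma radial model spliced at a density contour attains this limit. The results concern fixed dimension and full support, and are asymptotic in $\log n$. The tuning was chosen for the proofs, and we make no claim about small samples or computational cost. The lower bounds treat the remainder $h$ as nonparametric, so a parametric model for it may allow deeper extrapolation.

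## Appendix A. Proofs

Throughout, $n$ is large and $\varepsilon=N^{-\rho}$. Uniformly over $D\ge(\log N)^2$,

$$
\eta\asymp\varepsilon\min\{1,D/N\},\qquad\log M=o(D),\qquad e^{-D/4}+1/n=o(\eta). \tag{5}
$$

Write $x=y\phi$ with $y=\|z\|^\gamma$, and $U(x)=V(z)=y\Lambda^\star(\phi)+k(x)$. By the chain rule, (1) is equivalent, up to a factor depending on $(d,\gamma)$, to

$$
\|\nabla^jk(x)\|\le Cy^{1-\rho-j},\qquad j=1,2. \tag{6}
$$

Integrating along rays gives $k=o(y)$, uniformly over the class. Hence

$$
\|\nabla U\|\le C,\quad\|\nabla^2U\|\le C/y\quad(y\ge1),\qquad U\asymp y,\quad\partial_yU\asymp1\quad(y\ge C). \tag{7}
$$

In particular, $\mathrm{vol}\{V\le v\}\le Cv^{d/\gamma}$ for $v\ge1$. Summing over unit shells of $V$ gives, for $v\ge N$,

$$
\int_{\{V>v\}}f\,e^{(V-N)/8}\,dz\le Cv^{d/\gamma}\,n^{-1}e^{-7(v-N)/8}. \tag{8}
$$

For a set $S$ beyond the data, put $A=\{V\le M+D\}$. Taking $v=N+2D$ in (8) and using (5),

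$$
\int_{A^c}f\,e^{(V-N)/8}\,dz\le p\,e^{-D/2}. \tag{9}
$$

We also use the convexity bound $\lambda(e^u-1)\le e^{\lambda u}-1$ for $u\geq0$ and $\lambda\ge1$, which is reversed for $0<\lambda\le1$.

**Lemma A.1.** *Let $Z,Z'$ be independent with law $Q$, and let $\mathbb Ee^{|\psi(Z)|}<\infty$. Let $Q_\psi$ be the law proportional to $e^\psi Q$, and let $\Theta=\mathbb Ee^{|\psi(Z)-\psi(Z')|}-1$. Then*

$$
\mathrm{TV}(Q_\psi,Q)\le\Theta,\qquad\max_\pm\mathrm{TV}(Q_{\pm\psi},Q)\ge\tfrac1{32}\min\{1,\Theta\}.
$$

**Proof:** By Jensen's inequality, $(dQ_\psi/dQ)(z)\le\mathbb Ee^{\psi(z)-\psi(Z')}$. Subtracting one and integrating the positive part gives the first bound.

For the second, shift $\psi$ to have median zero. Let $\psi_\pm$ be its positive and negative parts, and put $e_\pm=\mathbb Ee^{\psi_\pm(Z)}-1$. After a change of sign, $e_+\ge e_-$. Let $q=Q(\psi\le0)\ge1/2$. Then $\mathbb E[e^\psi;\psi\le0]\le q$ and $\mathbb E[e^\psi;\psi>0]=1-q+e_+$. Thus $Q_\psi(\psi\le0)\le q/(1+e_+)$, and

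$$
\mathrm{TV}(Q_\psi,Q)\ge\frac{e_+}{2(1+e_+)}\ge\tfrac14\min\{1,e_+\}.
$$

Finally, $\Theta\le(1+2e_+)^2-1$, so $\min\{1,\Theta\}\le8\min\{1,e_+\}$. ∎

**Lemma A.2.** *Let $S$ be beyond the data. Suppose that $\int_{A^c}fe^\psi\le pe^{-D/2}$. Suppose that on $S\cap A$ we have $|\psi|\le D/8$ and $|\psi(z)-\psi(z')|\le\Delta(z,z')$, where $\Delta\ge0$ on $S\times S$. Then, for independent $Z,Z'\sim Q_S$,*

$$
\mathrm{TV}\big((Q_S)_\psi,Q_S\big)\le4\,\mathbb E\big[e^{\Delta(Z,Z')}-1\big]+e^{-D/4}.
$$

**Proof:** By (9), $Q_S(A^c)\le e^{-D/2}$. Also $\int_{S\cap A}fe^\psi\ge e^{-D/8}p/2$, so $(Q_S)_\psi(A^c)\le2e^{-3D/8}$. Conditioning both laws on $A$ therefore costs at most $e^{-D/4}$ in total. Apply Lemma A.1 to the conditioned laws, and use $Q_S(\,\cdot\mid A)\le2Q_S$. ∎

**Proof of Proposition 3.1:**

*The pilot estimate.* Let $G=\{\|z\|\ge2,\ V\le N_0+2\}$. Within distance one of $G$, the quantities $\|z\|$, $\|\nabla V\|$ and $\|\nabla^2V\|$ are at most $N^C$. The bandwidth $b$ is smaller than every power of $1/N$. Hence, for $z\in G$, the biases of $\tilde f(z)$ and $\nabla\tilde f(z)$ are at most $bN^Cf(z)$.

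Each coordinate of $(\tilde f,\nabla\tilde f)(z)$ is an average of independent variables bounded by $Cb^{-d-1}$, with second moments at most $Cb^{-d-2}f(z)$. By Bernstein's inequality, it deviates from its mean by more than $bf(z)$ with probability at most $2\exp(-cnb^{d+4}f(z))$. On $G$,

$$
nb^{d+4}f(z)\ge\exp\big((\log N)^2-(d+4)(\log N)^{3/2}-2\big),
$$

which exceeds every power of $N$. A union bound over an $n^{-2}$-net of $G$, of size $e^{O(N)}$, thus has failure probability at most $1/n$.

The estimates and their means are $Cb^{-d-2}$-Lipschitz, and $f\ge1/n$ on $G$. So the deviation bound extends to all of $G$, up to a constant factor. Dividing by $f$ gives

$$
|\tilde V-V|+\|\nabla\tilde V-\nabla V\|\le bN^C\quad\text{on }G. \tag{10}
$$

We work on this event. Let $\tilde U(x)=\tilde V(z)$. In the coordinates $(y,\phi)$, the error $\tilde U-U$ and its first derivatives are at most $\beta:=\sqrt b\le\varepsilon/N^2$ on $G$.

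*The contour.* Put $T=t^\gamma$. By (7) and (10), $|U(T(\phi)\phi)-N_0|\le\beta$, and $\partial_y\tilde U\asymp1$ wherever $|U-N_0|\le1$. The implicit function theorem shows that $T$ is $C^1$, and

$$
T\asymp N,\qquad\|\nabla_\phi T\|\le CN,\qquad1+s\asymp1+V-N_0\quad(s=y-T\ge0). \tag{11}
$$

In particular, $s\ge0$ on $\{V\ge N\}$.

*The extrapolation.* On each ray, $-\log\hat f$ is the affine function of $y$ that agrees with $\tilde U$ at $T-1$ and $T$. This reproduces the term $y\Lambda^\star(\phi)$ exactly. With $\tilde k=k+\tilde U-U$, we therefore have $-\psi=F(y,T(\phi),\phi)$, where

$$
F(y,T,\phi)=\tilde k(T,\phi)+(y-T)\big[\tilde k(T,\phi)-\tilde k(T-1,\phi)\big]-k(y,\phi).
$$

For $y\ge T-1$, (6) gives $|k_y|+\|\nabla_\phi k_y\|\le C\varepsilon$ and $|k_{yy}|\le C\varepsilon/N$. Suppressing $\phi$, and up to errors $O(\beta(1+s))$, the partial derivatives in $T$ and $\phi$ are

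$$
\begin{aligned}
F_T&=k_y(T)-[k(T)-k(T-1)]+s\,[k_y(T)-k_y(T-1)],\\
\nabla_\phi F&=\nabla_\phi k(T)-\nabla_\phi k(y)+s\,[\nabla_\phi k(T)-\nabla_\phi k(T-1)].
\end{aligned}
$$

So $|F_T|\le C\varepsilon(1+s)/N$ and $\|\nabla_\phi F\|\le C\varepsilon(1+s)$. By (11), $\|\nabla_\phi\psi\|\le C\varepsilon(1+s)$. Since $y\asymp N+s$, the tangential part of $\nabla_x\psi$ is at most $Cm(s)$.

The radial part is $-F_y=k_y(y)-[k(T)-k(T-1)]+O(\beta)$, which is also at most $Cm(s)$ in absolute value. Integrating it from $s=0$, where $|\psi|\le\beta$, gives the second bound in (4). ∎

**Proof of Theorem 3.1:** We use only (4) and (11). On $S\cap A$ we have $0\le s\le CD$. Throughout the shell $\{0\le s\le CD\}$, (4) and (5) give $\|\nabla_x\psi\|\le C\eta$ and $|\psi|\le C\eta D\le D/8$.

Take two points $x,x'$ of this shell. First move from $\phi$ to $\phi'$ along a great circle with $s$ fixed, and then move radially. By (11), this path has length at most

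$$
C(N+s)\|\phi-\phi'\|+|y-y'|\le C\|x-x'\|,
$$

because $N+s\asymp\|x\|$ and $\|\phi-\phi'\|\le2\|x-x'\|/\|x\|$. The path stays in the shell, so

$$
|\psi(x)-\psi(x')|\le C\eta\min\{\|x-x'\|,D\}.
$$

On $A^c$ we have $|\psi|\le C\varepsilon(1+s)\le(V-N)/8$. Thus (9) gives $\int_{A^c}\hat f\le pe^{-D/2}$. Lemma A.2 now proves the first claim, with the factor 4 absorbed into the exponent. The same estimates give

$$
e^{-C\eta D}(1-e^{-D/2})\le\hat p_S/p\le e^{C\eta D}+e^{-D/2},
$$

and the second claim follows from (5). ∎

**Proof of Theorem 4.1:** We take $g=fe^\psi/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. The perturbation $\psi$ has an amplitude $\theta>0$ and a profile $\zeta$.

*Perturbations when $D\le N$.* Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[1/2,2]$ and supported in $[1/4,3]$. Set

$$
\psi(x)=\theta\eta D\,\zeta(x/D)\,\chi\big((U(x)-N)/D\big),\qquad\zeta(x)=\sin(\nu^\top x+\tau),\quad\nu\in[-1,1]^d,\ \tau\in\mathbb R.
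$$

On its support, $y\asymp N$. By (7), $\|\nabla\psi\|\le C\theta\varepsilon$ and $\|\nabla^2\psi\|\le C\theta\eta/D\le C\theta\varepsilon/N$. We absorb $-\psi$ into the remainder, which raises the constant in (1) by at most $C\theta$.

*Perturbations when $D>N$.* Let $\chi$ be smooth with values in $[0,1]$, equal to zero below $5/4$ and one above $3/2$. Set

$$
\psi(x)=\theta\eta\,\zeta(x)\,\chi(U(x)/N),\qquad\zeta(x)\in\{\pm x_1,\dots,\pm x_d,\|x\|\}.
$$

Then

$$
U-\psi=\big(y\Lambda^\star(\phi)-\theta\eta\zeta\big)+\big(k+\theta\eta\zeta\,(1-\chi(U/N))\big).
$$

The first bracket is homogeneous, and changes $\Lambda^\star$ by $O(\theta\varepsilon)$ in $C^2$ on the sphere. The addition to $k$ is supported in $\{y\le CN\}$, where $\eta\le Cy^{-\rho}$. By (7), it again raises the constant in (1) by at most $C\theta$.

In both cases, take $\theta=(B'-B)/C$.

*Indistinguishability.* The function $\psi$ vanishes on $\{V\le v\}$ for $v=N+\min\{D,N\}/4$. Elsewhere,

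$$
|\psi|\le C\theta\varepsilon\,(V-N)\le(V-N)/8. \tag{12}
$$

By (8), $\int f|e^\psi-1|=o(1/(nN))$. Hence $\log\mathcal Z=o(1/n)$ and

$$
\mathrm{TV}(f^{\otimes n},g^{\otimes n})\le n\,\mathrm{TV}(f,g)\le1/N.
$$

Absorbing $\log\mathcal Z$ into the remainder shows that $g\in\mathcal W(B')$. Since $\Lambda^\star$ changes by $o(1)$ in $C^2$, also $g\in\mathcal C(B')$ when $f\in\mathcal C(B)$.

By (12) and remoteness, $g\le1/n$ on $S$. By (12) and (9), $|\log(P_g(S)/p)|\le C\theta\varepsilon D+o(1)$. This gives the claim about the depth.

*Separation of stress laws.* Let $\Delta=\eta\min\{\|X-X'\|,D\}$. Define $\Theta$ as in Lemma A.1 with $Q=Q_S$, and note that $Q_S^g=(Q_S)_\psi$.

If $D>N$, remoteness gives $\chi=1$ on $S$. Some coordinate of $X-X'$ has absolute value at least $\|X-X'\|/\sqrt d$. Averaging over the profiles $\zeta=x_j$, we find one with

$$
\Theta\ge d^{-1}\big(\mathbb Ee^{\theta\Delta/\sqrt d}-1\big).
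$$

If $D\le N$, remoteness gives $\chi=1$ on $S\cap A$. Draw $\nu$ uniformly from $[-1,1]^d$ and, independently, $\tau$ uniformly from $[0,2\pi]$. For any $x,x'$,

$$
|\zeta(x)-\zeta(x')|=2\,\big|\sin\big(\nu^\top(x-x')/2\big)\big|\,\big|\cos\big(\nu^\top(x+x')/2+\tau\big)\big|.
$$

Condition on all coordinates of $\nu$ except one at which $|x_j-x_j'|$ is largest. The argument of the sine is then uniform on an interval of length $L\ge\|x-x'\|/\sqrt d$. With probability at least $1/2$, its distance from $\pi\mathbb Z$ is at least $\min\{L,1\}/20$. Given $\nu$, the cosine factor is at least $1/2$ with probability $2/3$.

So there is $c_1=c_1(d)\in(0,1)$ such that $|\zeta(x)-\zeta(x')|\ge c_1\min\{\|x-x'\|,1\}$ with probability at least $c_1$. By Fubini's theorem and (9), some $(\nu,\tau)$ gives

$$
\Theta\ge c_1\big(\mathbb Ee^{c_1\theta\Delta}-1\big)-2e^{\theta\eta D-D/2}.
$$

In both cases, $\Theta\ge\mathbb Ee^{c\theta\Delta}-1-e^{-D/4}$. The profile $-\zeta$ is also admissible. Lemma A.1 therefore supplies $g_1$.

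*Separation of probabilities.* Take $\zeta\equiv1$ when $D\le N$, and $\zeta=\|x\|$ when $D>N$. Then $\psi\ge0$ everywhere, and $\psi\ge c\theta\eta D$ on $S\cap A$. By Jensen's inequality and (5),

$$
\log\frac{P_g(S)}p\ge\int\psi\,dQ_S-\log\mathcal Z\ge\frac{c\theta}4\,\eta D.
$$

This supplies $g_2$. ∎

**Proof of Corollary 4.1:** Suppose $\Omega_{S_n}(a)\not\to0$ for some $a$. Choose $B'$ in Theorem 4.1 to give this $a$. We obtain an indistinguishable sequence whose stress laws stay away from those of $f$ along a subsequence. No learner is consistent along both this sequence and the constant sequence $f$.

Conversely, suppose $\Omega_{S_n}(a)\to0$ for all $a$, and let $(g_n)$ be indistinguishable from $f$. Under $g_n^{\otimes n}$, the events of Proposition 3.1 for $f$ and for $g_n$ both have probability tending to one. On their intersection,

$$
\log(g_n/f)=\log(\hat f/f)-\log(\hat f/g_n)
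$$

satisfies (4) with a larger constant. The proof of Theorem 3.1 thus applies with $g_n$ in place of $\hat f$. Both $\hat Q_{S_n}$ and $Q_{S_n}^{g_n}$ are then within $\Omega_{S_n}(C')+e^{-D/4}\to0$ of $Q_{S_n}$. ∎

**Proof of Proposition 4.1:** The functions $r^{-\gamma}V(r\,\cdot)$ converge to $\Lambda^\star$ in $C^2$ on annuli, uniformly over the class. Hence there is a constant $v_1\geq2$ such that $W=V^{2/\gamma}$ satisfies

$$
cI\preceq\nabla^2W\preceq CI,\qquad\|\nabla W(z)\|\asymp\|z\|\qquad\text{on }\{V\ge v_1\}.
$$

*Convex sets.* Let $S\subset\{V\ge v_1\}$ be closed and convex, with positive volume. Let $z^*$ minimize $V$ on $S$. Put

$$
v^*=V(z^*),\qquad\ell=(v^*)^{1/\gamma},\qquad J=V-v^*,\qquad S_j=S\cap\{J\le j\}.
$$

Let $\delta_j=(v^*+j)^{2/\gamma}-(v^*)^{2/\gamma}$. Convexity of $W$ on $S$ gives $z^*+(\delta_1/\delta_j)(S_j-z^*)\subset S_1$ for $j\ge1$. Therefore $\mathrm{vol}(S_j)\le Cj^C\mathrm{vol}(S_1)$. Summing over $j$,

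$$
p\asymp e^{-v^*}\mathrm{vol}(S_1),\qquad\int e^{J/2}\,dQ_S\le C. \tag{13}
$$

Strong convexity gives $\|z-z^*\|^2\le C(W(z)-W(z^*))$ on $S$. Also, $V$ is nondecreasing along the segment from $z^*$ to $z$. If $J(z)\le v^*$, all points of this segment have norm $\asymp\ell$, and its length is at most $C\ell\sqrt{J/v^*}$. If $J(z)>v^*$, it lies in a centred ball of radius $CJ^{1/\gamma}$. In both cases,

$$
\|x(z)-x(z^*)\|\le C\int_{[z^*,z]}\|z'\|^{\gamma-1}|dz'|\le C\big(\sqrt{v^*J}+J\big). \tag{14}
$$

If $S$ is beyond the data, (9) shows that it meets $A$, so $v^*\le2M$. By (13) and (14), $\mathbb E\exp(c\|X-X'\|/\sqrt M)\le C$. Convexity then gives $\Omega_S(a)\le C\eta\sqrt M$ when $\eta\sqrt M$ is small, and this bound is trivial otherwise. The bound $\Omega_S(a)\le C\eta D$ holds for every set, directly from (3).

For the lower bounds in cases 1–3, it suffices to show that $\|X-X'\|\ge c\sigma$ with probability at least $c$. We use two facts. By (13), the density of $Q_S$ on $S_1$ is $\asymp1/\mathrm{vol}(S_1)$. On the annulus $\|z\|\asymp\ell$, scaling gives $\|x(z)-x(z')\|\asymp(v^*/\ell)\|z-z'\|$.

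*Case 1.* A half-space that meets $\{V<v_1\}$ has probability at least $c$. So $S\subset\{V\ge v_1\}$ for large $n$. Take $\|w\|=1$. The point $z^*$ lies on the boundary of $S$, and $\nabla W(z^*)=\mu w$ with $\mu\asymp\ell$. On $S$,

$$
W(z)-W(z^*)\asymp\ell\,w^\top(z-z^*)+\|z-z^*\|^2.
$$

Since $\delta_1\asymp\ell^2/v^*$, the set $S_1$ lies between two cylinders of height $\asymp\ell/v^*$ and radius $\asymp\ell/\sqrt{v^*}$. By (13), $M=v^*+O(\log v^*)$, so $S$ is remote by (5). With probability at least $c$, two draws fall in the inner cylinder at distance at least $c\ell/\sqrt{v^*}$. Then $\|X-X'\|\ge c\sqrt M$.

*Case 2.* Here $u\to\infty$. Convexity of $(\Lambda^\star)^{2/\gamma}$ gives $\Lambda^\star\ge u^\gamma\Lambda^\star(z_0)$ on $S$, so $S\subset\{V\ge v_1\}$. For large $u$ we have $\nabla W(uz_0)^\top\zeta\ge cu\|\zeta\|$ on $\mathcal K$. Hence $z^*=uz_0$, and on $S$,

$$
W(z)-W(z^*)\asymp\ell\|z-z^*\|+\|z-z^*\|^2.
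$$

When $J\le v^*$, the segment in (14) now has length at most $C\ell J/v^*$. So (14) improves to $CJ$, which gives $\Omega_S(a)\le C\eta$. The set $S_1-z^*$ lies between two truncations of $\mathcal K$ at radii $\asymp\ell/v^*$. Remoteness and the lower bound follow as in case 1.

*Case 3.* The law $Q_S$ is the equal mixture of a half-space stress law and its reflection. Remoteness follows as in case 1. With probability at least $c$, the two draws fall in $S_1$ and $-S_1$ respectively. Then $\|X-X'\|\ge cM$. ∎

**Proof of Theorem 4.2:** The upper bounds follow from Theorem 3.1, Proposition 4.1 and (5).

For the lower bounds, take $f\in\mathcal C(B/2)$ and a half-space $S$ of depth $D$. Apply Theorem 4.1 with $(B/2,B)$ in place of $(B,B')$. The pairs $(f,S)$ and $(g_i,S)$ are all admissible. Both losses are metrics. Integrate the triangle inequality against $\min\{f^{\otimes n},g_i^{\otimes n}\}$. This shows that the two risks of any learner sum to at least $1-1/N$ times the distance between the two targets. Proposition 4.1 and (5) give the stated orders.

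For the horizons, note that $\eta D\asymp\min\{D^2/N^{1+\rho},D/N^\rho\}$. This tends to zero exactly when $D=o(N^{\max\{(1+\rho)/2,\rho\}})$. Next, $(\eta\sqrt M)^2=N^{-2\rho}D^2/M$ is the same expression with $2\rho$ in place of $\rho$. Finally, $\eta\sqrt M\le\varepsilon$ when $D\le\sqrt M$. So $\eta\min\{\sqrt M,D\}\to0$ if and only if $\eta\sqrt M\to0$. ∎

**Proof of Theorem 5.1:** We have $\omega_n\to0$ because $vH'(v)/H(v)\to1$ and $z^\top\nabla V_0/V_0\to\gamma$.

The bounds (7) persist, except that now $\|\nabla^2U\|\le C$. This is enough for (8)–(11) and Lemma A.2. Bounds (13) and (14) also persist: use $W=V_0^{2/\gamma}$, and note that increments of $V$ and $V_0$ are comparable.

Put $\vartheta=\omega_n\log(eM/N)$ and $\psi=V-\check V$. We may assume that $\vartheta+\eta\sqrt M$ is below a small constant, since otherwise the claim is trivial. We work on the event (10) and, unless stated otherwise, at points of $A$ with $r\ge t(\phi)$.

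*Radial error.* By (10), $\hat\gamma=\gamma+O(\omega_n)$. Hence $\log(\check V/V)$ is $O(\beta)$ on the contour, and its derivative in $\log r$ is $O(\omega_n)$. Since $\log(r/t)\le C\log(M/N)$ on $A$, we obtain

$$
|\psi|\le C\omega_nM\log(M/N)\le C\vartheta D\le D/8,\qquad z^\top\nabla\check V=(1+O(\vartheta))\,z^\top\nabla V. \tag{15}
$$

The function $\check V$ increases along rays, so $\check V\ge M+7D/8$ on $A^c$. Also, $\mathrm{vol}\{\check V\le v\}\le v^C$ for $v\ge N$. Summing over shells gives $\int_{A^c}e^{-\check V}\le pe^{-D/2}$.

*Shape error.* For a function $F$, let $\mathfrak n_F=\|z\|\nabla F/(z^\top\nabla F)$. This vector depends only on the contour of $F$ through $z$. Thus $\mathfrak n_V=\mathfrak n_{V_0}$, and homogeneity of $\check V$ gives $\mathfrak n_{\check V}(r\phi)=\mathfrak n_{\tilde V}(t(\phi)\phi)$.

By (1), the vector $r^{1-\gamma}\nabla V_0(r\phi)$ has derivative $O(r^{-1-\gamma\rho})$ in $r$. It is bounded, and its radial component is bounded below. Integrating from $t(\phi)$ and using (10) gives $\|\mathfrak n_{\check V}-\mathfrak n_V\|\le C\eta$. Together with (15), this yields

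$$
\nabla\psi=\alpha(z)\nabla V+O\big(\eta\|z\|^{\gamma-1}\big),\qquad\alpha(z)\in\mathbb R,\quad|\alpha(z)|\le C\vartheta.
$$

For $z\in S\cap A$, integrate along $[z^*,z]$. This segment lies in $S\cap A$, and $V$ is nondecreasing on it. By (14),

$$
|\psi(z)-\psi(z^*)|\le C\big(\vartheta+\eta\sqrt M\big)\big(1+J(z)\big).
$$

Lemma A.2, (13) and (5) complete the proof. ∎

**Proof of Proposition 5.1:** Let $n_j=2^{16^j}$, $u_j=\sqrt{2\kappa\log n_j}$ and $m_j=u_j^{1-2\rho}$. Then $u_{j+1}=4u_j$, $m_j\to\infty$ and $m_j=o(u_j)$. Choose $\delta\in(0,1/4)$ with $\kappa(1-2\delta)^2>1$. Let $\chi$ be smooth, equal to one on $\{\|z-e_1\|\le\delta\}$ and supported in $\{\|z-e_1\|\le2\delta\}$. For a sequence $\theta\in[0,\theta_0]^{\mathbb N}$, set

$$
f_\theta(z)\propto\exp\Big(-\tfrac12\|z\|^2+\sum_{j\ge1}\theta_jm_j\,z_2\,\chi(z/u_j)\Big).
$$

The summands have disjoint supports, and the $i$-th derivative of their sum is $O(\theta_0\|z\|^{2-2\rho-i})$. For small $\theta_0$, every $f_\theta$ therefore has the required regularity. All estimates below are uniform in $\theta$.

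The support of the $j$-th summand has probability at most $n_j^{-\kappa(1-2\delta)^2+o(1)}=o(1/n_j)$. Replacing $\theta_j$ by zero thus changes the law of a sample of size $n_j$ by $o(1)$ in total variation.

On $\{\|z-u_je_1\|\le\delta u_j\}$, the density $f_\theta$ is proportional to that of $\mathcal N(\theta_jm_je_2,I)$. On the rest of $S_{n_j}$ we have $\|z\|^2\ge(1+\delta^2)u_j^2$. Both log-densities equal $-(1+o(1))\|z\|^2/2$ on $S_{n_j}$, so both conditional laws give that remainder mass $o(1)$. Hence the true stress law gives mass $1-o(1)$ to the slab

$$
I_j=\{|z_2-\theta_jm_j|\le\sqrt{m_j}\}.
$$

Now draw the $\theta_j$ independently and uniformly from $[0,\theta_0]$. Any probability measure chosen independently of $\theta_j$ gives $I_j$ expected mass at most $2/(\theta_0\sqrt{m_j})$. The sample is independent of $\theta_j$ up to $o(1)$ in total variation. So the average over $\theta$ of $\mathbb E_\theta\hat Q(I_j)$, at sample size $n_j$, tends to zero.

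Along a subsequence, $\mathbb E_\theta\hat Q(I_j)\to0$ for almost every $\theta$. Any such $f_\theta$ proves the first claim. The second follows because $I_j$ is an interval in the second coordinate, and the discrepancy on an interval is at most twice the Kolmogorov–Smirnov distance. ∎
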